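# Sufficient Statistics of Sublinear Size and the Gaussian Approximation of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sample from a density, relative to a known measure $\mu$, that is proportional to an unknown member of a class $F$. The class is bounded above and away from zero and is polynomially equicontinuous; Hölder continuity of any positive order is enough. We prove that three properties are equivalent, when each is required with polynomially small errors and uniformly over the measures $\mu$ that dominate half of a reference measure. The first is that the posterior given $n$ points can be described by $n^{1-c}$ bits. The second is that the sample locates the log-density within $n^{-1/2-c}$ of a space of dimension $n^{1-c}$. The third is that the posterior can be coupled with the posterior given Gaussian white noise. In particular, for such classes, sufficient statistics of sublinear size force asymptotic equivalence to white noise in Le Cam's sense.

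## 1 Introduction

Mendelson and Tishby [14] and Mendelson [13] asked how many linear functionals are needed to identify a member of a Glivenko–Cantelli class, and bounded this number using the fat-shattering dimension. Their functionals act on exact values of the function. The notion that gave their problem its name is more demanding: a sufficient statistic summarizes *random* data and keeps everything the data say about the unknown. Under regularity assumptions, only exponential families have such summaries of bounded dimension [10]. For smooth parametric families, approximate summaries need about $\log n$ bits per parameter, up to a constant factor [8]. For a general class, the natural question is whether any summary much shorter than the sample exists.

We show that the answer is governed by Gaussian approximation. Nussbaum [15] proved that a sample from a density on $[0,1]$, bounded below and Hölder of order greater than $1/2$, is asymptotically equivalent to white noise. The exponent is sharp [7]. The result was extended to Besov classes in [6], and sharp rates for smoothness at most one were found in [16]. For multivariate Gaussian regression see [17, 9]. These results treat particular smoothness classes. We give a necessary and sufficient condition for a strong form of equivalence, for classes that need have no linear or convex structure.

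Let $(\Omega,\lambda)$ be a standard Borel probability space, and let $\mathcal M$ be the set of probability measures $\mu\ge\lambda/2$.

**Definition 1.** A class $F$ of measurable functions $\Omega\to[1/B,B]$ is *regular* if there is a $K$ with the following property. For every $0<\delta\le1/2$, there is a partition of $\Omega$ into cells of $\lambda$-measure at least $\delta^K$, on each of which every $f\in F$ oscillates by at most $\delta$.

A bounded subset of $C^\alpha([0,1]^d)$ that is bounded away from zero is regular, for every $\alpha>0$ and every $d$.

For $\mu\in\mathcal M$ put $p_f=f/\int f\,d\mu$. In the experiment $\mathcal S_n(\mu)$ one observes $n$ independent points with law $p_f\,d\mu$. *White noise* on $L_2(\nu)$ with drift $u$ is the Gaussian process $X(g)$ with mean $\int ug\,d\nu$ and covariance $\int gg'\,d\nu$. In the experiment $\mathcal W_n(\mu)$ one observes white noise on $L_2(n\mu)$ with drift $2\sqrt{p_f}$.

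All priors are finitely supported. We write $\pi_X$ for the posterior given $X$, and $d_{TV}$ for total variation distance.

**Definition 2.** For an experiment $\mathcal E$, let $\mathrm{bits}_\varepsilon(\mathcal E)$ be the least $R$ such that every prior $\pi$ admits a list of at most $2^R$ probability measures $q_t$ with
$$\mathbb E\min_t d_{TV}(\pi_X,q_t)\le\varepsilon .$$
The *posterior distance* between experiments with observations $X$ and $X'$ is
$$\rho(\mathcal E,\mathcal E')=\sup_\pi\ \inf\ \mathbb E\,d_{TV}(\pi_X,\pi_{X'}),$$
where the infimum is over couplings of the marginal laws of $X$ and $X'$.

The index of the nearest $q_t$ is an approximately sufficient statistic. It may be arbitrarily nonlinear and may depend on the prior.

Comparing experiments through their posteriors goes back to Blackwell [3]. Le Cam's distance $\Delta$ is the least error, in total variation and uniformly in the parameter, with which each experiment can simulate the other. A coupling provides simulations whose error, averaged over the prior, is at most its cost. Hence the randomization criterion [11, Chapter 2] gives $\Delta\le\rho$.

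**Theorem 1.** *Let $F$ be regular. The following are equivalent, where each statement is required to hold for some $c>0$, all sufficiently large $n$ and all $\mu\in\mathcal M$.*

**(A)** $\mathrm{bits}_{n^{-c}}(\mathcal S_n(\mu))\le n^{1-c}$.

**(B)** *A randomized rule based on $\mathcal S_n(\mu)$ returns a space $V$ of dimension at most $n^{1-c}$ such that, for every $f\in F$, with probability at least $1-n^{-c}$,*
$$\operatorname{dist}_{L_2(\mu)}(\log p_f,V)\le n^{-1/2-c}.$$

**(C)** $\rho(\mathcal S_n(\mu),\mathcal W_n(\mu))\le n^{-c}$.

*In particular, each implies that $\Delta(\mathcal S_n(\mu),\mathcal W_n(\mu))$ tends to zero at a polynomial rate.*

Thus an arbitrary short summary forces the model to be close to a data-dependent exponential family, and forces the sample to be Gaussian. The exponents in the three statements may differ. Our proof that (C) implies (A) uses the posterior distance, and we do not know whether $\rho$ can be replaced by $\Delta$ in (C).

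Section 2 turns a short summary into a linear space. Section 3 assembles such spaces into a kernel representation, and Section 4 uses that representation to couple the experiments. Section 5 completes the proof. Section 6 contains applications, including a phase transition at fat-shattering exponent $1$.

We now fix notation and collect some tools. Positive constants $c,C$ depend only on the constants in the hypotheses and may change between occurrences. Sample sizes are always sufficiently large. We write $x\lesssim y$ for $x\le y\log^Cn$, and $|\cdot|$ for Euclidean norms.

Put $b=B^2$ and $F^+=\{tf:f\in F,\ 1/B\le t\le B\}$. This class contains every $p_f$ and takes values in $[1/b,b]$. The letter $H$ denotes a finite family in $F^+$, with repetitions allowed. For a finite measure $\nu$, let $\mathcal P(H,\nu)$ be the experiment of observing a Poisson process with intensity $h\,d\nu$, $h\in H$. Let $\mathcal W(H,\nu)$ be that of observing white noise on $L_2(\nu)$ with drift $2\sqrt h$. In both cases, adding measures corresponds to taking products of experiments. A Poisson process can also be thinned to any smaller $\nu$.

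We use the standard bounds
$$d_{TV}\le\|\sqrt h-\sqrt{h'}\|_{L_2(\nu)},\qquad d_{TV}\le\|u-u'\|_{L_2(\nu)},\qquad d_{TV}\le\sqrt n\,\|\sqrt p-\sqrt{p'}\|_{L_2(\mu)}\tag{1}$$
for Poisson processes, white noises and samples, respectively.

**Lemma 1.** *Consider experiments with a finite parameter set.*

1. *$\rho$ is a pseudometric, and passing to a sufficient statistic does not change it. If $\rho(\mathcal E,\mathcal E')\le\eta$, then $\mathrm{bits}_{\varepsilon+\eta}(\mathcal E')\le\mathrm{bits}_\varepsilon(\mathcal E)$.*
2. *If two joint laws of parameter and observation are $\eta$-close in total variation, their posteriors can be coupled at cost at most $3\eta$.*
3. *Suppose a randomized rule based on $\mathcal E_0$ returns a set of parameters that misses the true one with probability at most $\beta$. If $\rho(\mathcal E,\mathcal E')\le\eta$ on every set it can return, then $\rho(\mathcal E_0\otimes\mathcal E,\mathcal E_0\otimes\mathcal E')\le\eta+6\beta$.*

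*Proof.* The first part holds because $\rho$ is a supremum of Wasserstein distances between laws of posteriors.

For the second, the two posteriors at a common observation are at mean distance at most $2\eta$. The observations can be coupled to differ with probability at most $\eta$.

For the third, condition on $\mathcal E_0$ and on the randomization. The resulting posterior is the prior for the second factor. Restricting it to the returned set changes it by at most $\beta$ on average. Apply the second part to each experiment. ∎

The next three results are quoted from Rudelson and Vershynin [18, Corollary 2.4], from Boucheron, Lugosi and Massart [5], and from [1, Theorem 8.2.1].

**Theorem 2.** *Let $\xi$ have independent coordinates, all standard Gaussian or all uniform on $\{0,1\}$. If $P$ is an orthogonal projection of rank $k$, then $\Pr\{|P\xi-y|<\sqrt k/4\}\le2e^{-ck}$ for every $y$.*

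**Theorem 3.** *Let $\Phi\ge0$ be a function of independent variables, and let $\Phi_i$ be functions that do not depend on the $i$-th variable. If $0\le\Phi-\Phi_i\le a$ and $\sum_i(\Phi-\Phi_i)\le\Phi$, then $\Pr\{\Phi\le\mathbb E\Phi/2\}\le\exp(-\mathbb E\Phi/(8a))$.*

**Theorem 4.** *Let $(q_t)_{0\le t\le1}$ be a weakly continuous curve of probability measures on $\mathbb R^D$. Suppose $\partial_tq_t+\operatorname{div}(u_tq_t)=0$ in the sense of distributions, where $\iint|u_t|^2dq_t\,dt<\infty$. Then there is a process with absolutely continuous paths such that $Y_t$ has law $q_t$ and $\dot Y_t=u_t(Y_t)$ for almost every $t$.*

## 2 From Bits to Linear Statistics

We show that when the posterior has a short description, a few draws from it nearly span it.

Fix $0<\eta<1$, a large integer $m$ and a probability measure $\mu$, and put $\beta=m^{-\eta/8}$. We treat two cases together.

* *Poisson case.* Here $\mathcal E=\mathcal P(H,bm\mu)$, $u_h=\log h$, and $X(u)$ is the sum of $u$ over the observed points. Distances are measured in the random seminorm $(\sum_{i\le m}u(Z_i)^2)^{1/2}$, where $Z$ is an independent sample from $\mu$. The integer $L$ satisfies $\beta^{-2}\le L\le m$.
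* *Gaussian case.* Here $\mathcal E=\mathcal W(H,m\mu)$, $u_h=2\sqrt h$, and distances are those of $L_2(m\mu)$. The integer $L$ satisfies $\beta^{-2}\le L\le m^2$.

In both cases the log-likelihood of $h$ is $X(u_h)$ plus a nonrandom term.

Given $h_1,\dots,h_l$, call an index $j$ *new* if $u_{h_j}$ is at distance greater than $\beta^2$ from the span of its predecessors. Let $N(h_1,\dots,h_l)$ be the number of new indices, averaged over $Z$ in the Poisson case.

**Lemma 2.** *Suppose $l\le L$ and $N(h_1,\dots,h_l)\ge\beta L/4$. Then, under every parameter and for every $y\in\mathbb R^l$,*
$$\Pr\big\{\exists z\in\mathbb R:\ |X(u_{h_j})-y_j-z|\le\beta^4\text{ for all }j\big\}\le\exp(-c\beta L/\log m).$$

*Proof.* In the Poisson case the intensity is at least $m\mu$. The process is therefore the sum of an independent remainder and a fair thinning of a process of intensity $2m\mu$. Except with probability $e^{-cm}$, the latter has at least $m$ points; call the first $m$ of them $Z_1,\dots,Z_m$. Condition on everything except their thinning variables $\xi_i$. Then
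$$(X(u_{h_j}))_j=M\xi+\text{a fixed vector},\qquad M=(u_{h_j}(Z_i))_{j,i}.$$
In the Gaussian case the same formula holds with $\xi$ standard Gaussian and $MM^T$ the Gram matrix of the $u_{h_j}$.

Let $\Phi=\log\det(I+\beta^{-4}MM^T)$. This is the logarithm of the Gram determinant of the rows of $(I,\beta^{-2}M)$. By Gram–Schmidt, every row contributes a nonnegative amount and every new row contributes at least $\log2$. Hence $\mathbb E\Phi\ge\beta L/6$.

In the Poisson case, adding a column $v$ to a matrix $M'$ increases $\Phi$ by
$$\log\big(1+v^T(\beta^4I+M'M'^T)^{-1}v\big).$$
This is at most $C\log m$, and it decreases as $M'$ gains columns. Theorem 3 therefore applies. In both cases, $\Phi\ge\beta L/12$ except with probability $\exp(-c\beta L/\log m)$.

Singular values of $M$ below $\beta^{5/2}/5$ contribute at most $\beta L/25$ to $\Phi$. Each of the others contributes at most $C\log m$, so there are at least $c\beta L/\log m$ of them. Projecting $\mathbb R^l$ orthogonally to $(1,\dots,1)$ eliminates $z$ and loses at most one such singular value.

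The event in the lemma thus implies
$$|P\xi-y'|\le\frac{\beta^4\sqrt L}{\beta^{5/2}/5}=5\beta^{3/2}\sqrt L$$
for a fixed $y'$ and an orthogonal projection $P$ of rank $k\ge c\beta L/\log m$. The right side is less than $\sqrt k/4$, and Theorem 2 completes the proof. ∎

**Theorem 5.** *Suppose $\mathrm{bits}_{\beta^8}(\mathcal E)\le\beta^2L$. Then a randomized rule based on $\mathcal E$ returns a space $V$ of dimension at most $L$ such that, under every $h\in H$,*
$$\Pr\{\operatorname{dist}(u_h,V)>\beta^2\}\le2\beta .$$

*Proof.* The vectors of failure probabilities of randomized rules form a convex subset of $\mathbb R^H$. By separation, it suffices to achieve average failure probability at most $\beta$ for each prior.

Fix a prior. Draw $h_1,\dots,h_L$ independently from $\pi_X$, and let $V$ be the span of the $u_{h_j}$. Suppose that this rule fails with probability greater than $\beta$. The true parameter is exchangeable with the draws, so every index is new with probability greater than $\beta$. Consequently,
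$$\Pr\{N(h_1,\dots,h_L)\ge\beta L/2\}\ge\beta/2 .$$

Let $q_{t(X)}$ be the member of the list nearest to $\pi_X$, and put $s=\beta^4$. Call $h$ *matched* if $|\log(\pi_X(h)/q_{t(X)}(h))|\le s$. The posterior mass of the unmatched parameters is at most
$$d_{TV}(\pi_X,q_{t(X)})\Big(\frac1{1-e^{-s}}+\frac1{e^s-1}\Big),$$
whose mean is at most $3\beta^4$. Thus more than $\beta^2L$ draws are unmatched with probability at most $3\beta^2$.

Deleting draws leaves the remaining new indices new. Hence, with probability at least $\beta/4$, there is an index set $I$ such that
$$|I^c|\le\beta^2L,\qquad\text{all }h_j\ (j\in I)\text{ are matched},\qquad N((h_j)_{j\in I})\ge\beta L/4.\tag{2}$$

We now bound the probability of (2) from above. Fix $I$ and the value $t$ of $t(X)$. Given $X$, a matched sequence is drawn with probability at most $e^{sL}\prod_{j\in I}q_t(h_j)$. For a fixed sequence, being matched implies an event of the form in Lemma 2, with $z$ the logarithm of the normalizing constant of the posterior. Summing over sequences gives at most $\exp(sL-c\beta L/\log m)$.

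There are at most $\exp(C\beta^2L\log m)$ pairs $(I,t)$. So (2) has probability at most $\exp(-c\beta L/\log m)$. Since $L\ge\beta^{-2}$, this is less than $\beta/4$, a contradiction. ∎

The rest of the argument passes through the following empirical form of (B).

**(E)** *There is $0<\kappa<1$ such that the following holds for all large $m$, all $\mu\in\mathcal M$ and all $H$. A randomized rule based on $\mathcal P(H,bm\mu)$ returns a space $V$ of dimension at most $m^{1-\kappa}$ such that, under every $h\in H$, with probability at least $1-m^{-\kappa}$,*
$$\min_{g\in V}\Big(\sum_{i\le m}(\log h-g)^2(Z_i)\Big)^{1/2}\le m^{-\kappa}.$$
*Here $Z$ is an independent sample from $\mu$.*

**Corollary 1.** *Each of (A) and (B) implies (E).*

*Proof.* Write each $h\in H$ as $tf$ with $f\in F$. Except with probability $e^{-cm}$, the number $N$ of Poisson points lies in $[m/2,2b^2m]$. Given $N$, the points form a sample from $p_f$.

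Under (A), record $N$ and use the list for the prior conditioned on $N$. The posterior on $H$ is the image of the posterior on $F$ under a kernel that depends only on $N$. Hence $\mathrm{bits}_{m^{-\eta}}(\mathcal P(H,bm\mu))\le m^{1-\eta}$ for some $\eta>0$. Apply Theorem 5 with $L=\lceil m^{1-3\eta/4}\rceil$.

Under (B), apply the given rule to $\lceil m/2\rceil$ points, add the constants to $V$, and use Markov's inequality. ∎

## 3 The Kernel Representation

Property (E) gives no pointwise control of the approximating functions. We obtain such control outside a small set, and then repeat the construction on that set. This repetition is the reason for requiring uniformity in $\mu$.

**Lemma 3.** *Let $|y|\le\gamma$, and let $\varphi:\Omega\to\mathbb R^D$ satisfy $|\varphi|\le1$. Suppose that, with probability at least $1/2$, a sample of size $m$ from $\sigma$ admits a vector $a$ with $|a|\le\gamma$ and $\sum_i(y-\langle a,\varphi\rangle)^2(Z_i)\le\gamma^2$. Then*
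$$\min_{|a|\le\gamma}\|y-\langle a,\varphi\rangle\|_{L_2(m\sigma)}\le9\gamma .$$

*Proof.* Let $e$ be the residual at a minimizer, and let $r=\|e\|_{L_2(m\sigma)}$. By convexity,
$$m\int(y-\langle a,\varphi\rangle)e\,d\sigma\ge r^2\qquad(|a|\le\gamma).$$
By the inequalities of Chebyshev and Markov, the following hold together with probability at least $2/3$: the sum $\sum(ye)(Z_i)$ is within $3\gamma r$ of its mean, the vector $\sum(e\varphi)(Z_i)$ is within $3r$ of its mean, and $\sum e^2(Z_i)\le9r^2$. Choose a sample that also has the assumed property. Then
$$r^2-6\gamma r\le\sum_i\big((y-\langle a,\varphi\rangle)e\big)(Z_i)\le3\gamma r.\qquad∎$$

**Theorem 6.** *Assume (E), and fix $0<\tau<1$. Let $H$ have uniform diameter at most $n^{-\tau}$, let $h_*\in H$, and let $\nu=u\mu$ with $\mu\in\mathcal M$ and $u\le n$. A randomized rule based on $\mathcal P(H,\nu)$ returns a map $\varphi:\Omega\to\mathbb R^D$, with $|\varphi|\le1$ and $D\le n^{1-c}$, that has the following property. Under every $h\in H$, with probability at least $1-n^{-c}$, there is a vector $a$ such that*
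$$|a|\le n^{-c},\qquad\|\log(h/h_*)-\langle a,\varphi\rangle\|_{L_2(\nu)}\le n^{-c}.\tag{3}$$

*Proof.* Put $\ell=\log(h/h_*)$, so that $|\ell|\le bn^{-\tau}$. Split the observation into $J=\lceil\log^2n\rceil$ independent copies of $\mathcal P(H,\nu/J)$. We work in rounds. Each round uses fresh copies and starts from a set $A$, initially $\Omega$.

If $w=\nu(A)\le n^\tau$, set $\varphi=0$ on $A$ and stop. The squared error on $A$ is at most $Cn^{-\tau}$.

Otherwise, let $\sigma=\nu(\cdot\cap A)/w$ and $\mu'=(\sigma+\lambda)/2\in\mathcal M$. Put $m_k=2^k\lceil n^{\tau/2}\rceil$ for $0\le k\le k_*$, where $k_*$ is the last index with $m_k\le w/(8bJ)$. Then $1\le k_*\le\log_2n$, and $4bm_k\mu'\le\nu/J$ because $\lambda\le2\mu$.

For each $k$, apply (E) to a thinned copy, with measure $\mu'$ and size $4m_k$. Let $V_k$ be the resulting space enlarged by $\log h_*$. The rules can be chosen measurably in $\mu'$: one rule serves a total variation neighbourhood of $\mu'$ with at most twice the failure bound, and $L_1(\mu)$ is separable.

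Independently draw $Z_1,Z_2,\dots$ from $\sigma$, and write $|g|_k^2=\sum_{i\le m_k}g(Z_i)^2$. A sample of size $4m_k$ from $\mu'$ contains a sample of size $m_k$ from $\sigma$, except with probability $e^{-cm_k}$. Thus, with probability at least $1-n^{-c}$, there are $g_k\in V_k$ with
$$|\ell-g_k|_k\le n^{-c}\qquad(0\le k\le k_*).\tag{4}$$
This also holds for $k=-1$ if we put $m_{-1}=m_0$, $V_{-1}=\{0\}$ and $g_{-1}=0$.

Let $W_k=V_{k-1}+V_k$. Call $x$ *$k$-good* if $|g(x)|\le|g|_{k-1}$ for all $g\in W_k$.

Among any $m_{k-1}+1$ points, at most $2\dim W_k$ fail this inequality with respect to the other points. Indeed, consider the orthogonal projection onto the restriction of $W_k$ to all these points. Its trace is at most $\dim W_k$, and its diagonal entry exceeds $1/2$ at each failing point. By exchangeability, the points that are not $k$-good have expected $\sigma$-measure at most $Cm_k^{-\kappa}$.

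Let $A'$ consist of the points of $A$ that are not $k$-good for some $k$. With probability at least $1-n^{-c}$, we have $\sigma(A')\le n^{-c}$.

At a $k$-good point, evaluation on $W_k$ has the form
$$g(x)=\big\langle(g(Z_i))_{i\le m_{k-1}},\varphi_k(x)\big\rangle,\qquad|\varphi_k(x)|\le1,$$
where $\varphi_k(x)$ lies in the restriction of $W_k$ to the sample. Define $\varphi=(k_*+1)^{-1/2}(\varphi_k)_k$ on $A\setminus A'$, and $\varphi=0$ elsewhere.

When (4) holds, $|g_k-g_{k-1}|_{k-1}\le2n^{-c}$. Summing over $k$ gives $g_{k_*}=\langle a,\varphi\rangle$ on $A\setminus A'$, with $|a|\lesssim n^{-c}$.

The points $Z_i$ with $m_{k_*}/2<i\le m_{k_*}$ are independent of $A'$ and $\varphi$. By (4) and Markov's inequality, with probability at least $1-n^{-c}$ the hypothesis of Lemma 3 holds conditionally for these points, with $y=\ell\mathbf 1_{A\setminus A'}$ and $\gamma=n^{-c}$. Since $w\lesssim m_{k_*}$, the lemma gives (3) on $A\setminus A'$.

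Continue with $A'$ in place of $A$. The exponents are the same in every round, so a bounded number of successful rounds suffices, using $O(\log n)$ copies in all. The maps from different rounds have disjoint supports. Their concatenation has norm at most one and dimension $\lesssim n^{1-\kappa}$. ∎

## 4 The Coupling Theorem

We replace the Poisson process continuously by Gaussian noise. Gradual replacement was used for transport inequalities by Zhai [20], and related Gaussian expansions appear in [4]. We move the directions of largest variance first, as in the triangular construction of Reiß [17].

Let $\nu(\Omega)\le n$, let $\varphi:\Omega\to\mathbb R^D$ satisfy $|\varphi|\le1$, and put $S=\int\varphi\otimes\varphi\,d\nu$. Let $P_0$ be the spectral projection of $S$ for $[0,2)$, and let $P_j$, $j\ge1$, be the one for $[2^j,2^{j+1})$. Only indices $j\le\log_2n$ occur.

**Theorem 7.** *Let $h_0\in H$ and $\gamma\le1$. Suppose every $h\in H$ can be written as $h=h_0+\langle a,\varphi\rangle+e$, where*
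$$|a|\le\gamma,\qquad\|e\|_{L_2(\nu)}\le\gamma,\qquad\|\langle P_ja,\varphi\rangle\|_{L_4(\nu)}^2\le\gamma\quad\text{for all }j.$$
*Then $\rho(\mathcal P(H,\nu),\mathcal W(H,\nu))\lesssim\gamma$.*

*Proof.* Put $\nu_0=h_0\nu$, $v=\varphi/h_0$ and $\Sigma=\int v\otimes v\,d\nu_0$. Then $S/b\preceq\Sigma\preceq bS$. For a given $h$, write $y=\langle a,v\rangle$ and $y_j=\langle P_ja,v\rangle$. Norms of functions in this proof refer to $\nu_0$.

*Reduction to exponential families.* The functions $y$ and $e$ are bounded by a constant, and $\|y\|_4^2\lesssim\gamma$. By Taylor's formula, (1) and Lemma 1, we may replace the Poisson intensity by $e^y\nu_0$ and the drift by $(2+y)\sqrt{h_0}$, at cost $\lesssim\gamma$. The second experiment is then equivalent to white noise on $L_2(\nu_0)$ with drift $y$.

Append to both experiments an independent vector with law $N(a,I)$. This costs $O(\gamma)$, because that law is $\gamma$-close to $N(0,I)$. Both experiments are now exponential families with natural parameter $a$.

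For $0\le t\le1$, let $q_t$ be the law of
$$Y_t=\int v\,d\big(\Pi_t-(1-t)\nu_0\big)+\zeta_t,$$
where $\Pi_t$ is Poisson with intensity $(1-t)\nu_0$, and $\zeta_t\sim N(0,I+t\Sigma)$ is independent of it. The log-Laplace transform of $q_t$ is
$$\Lambda_t(a)=\tfrac12|a|^2+(1-t)\int(e^y-1-y)\,d\nu_0+\tfrac t2\int y^2\,d\nu_0.$$
The sufficient statistics of our two experiments have laws $e^{\langle a,\cdot\rangle-\Lambda_t(a)}q_t$, for $t=0$ and $t=1$.

*A velocity field.* Differentiating characteristic functions gives, for smooth compactly supported $\psi$,
$$\frac d{dt}\mathbb E\psi(Y_t)=-\mathbb E\int\Big(\psi(Y_t+v)-\psi(Y_t)-\langle v,\nabla\psi(Y_t)\rangle-\tfrac12\langle v,\nabla^2\psi(Y_t)v\rangle\Big)d\nu_0.\tag{5}$$

Let $G_t=I+tS/b$. Write $\zeta_t=G_t^{1/2}g+\zeta'$, where $g$ is standard Gaussian and $\zeta'$ is an independent Gaussian vector. For $w\in\mathbb R^D$ define
$$I_w=\langle G_t^{-1/2}w,g\rangle,\qquad R_w=\exp\big(I_w-\tfrac12|G_t^{-1/2}w|^2\big)-1-I_w.$$
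Gaussian translation and integration by parts give
$$\mathbb E\big[\nabla\psi(Y_t+w)-\nabla\psi(Y_t)-\nabla^2\psi(Y_t)w\big]=\mathbb E[R_w\nabla\psi(Y_t)].$$

Join $0$ to $v(x)$ by the segments
$$w_{j,s}(x)=\Big(\sum_{i>j}P_i+sP_j\Big)v(x),\qquad0\le s\le1.$$
Integrating along this path turns the right side of (5) into $\mathbb E\langle U_t,\nabla\psi(Y_t)\rangle$, where
$$U_t=-\sum_j\int_0^1\!\!\int P_jv(x)\,R_{w_{j,s}(x)}\,d\nu_0(x)\,ds.$$
The second moments of $U_t$ are bounded in $t$. Theorem 4 therefore applies to $u_t=\mathbb E[U_t\mid Y_t=\cdot\,]$, which does not depend on $a$.

Along the resulting process put $D_t=\exp(\langle a,Y_t\rangle-\Lambda_t(a))$. On path space, the families of densities $D_0$ and $D_1$ have $Y_0$ and $Y_1$ as sufficient statistics. They thus realize our two experiments on one space. Differentiating along paths and using Jensen's inequality,
$$\mathbb E|D_1-D_0|\le\int_0^1\mathbb E^a\big|\langle a,U_t\rangle-\partial_t\Lambda_t(a)\big|\,dt.\tag{6}$$
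Here $\mathbb E^a$ is expectation on the space where $U_t$ was defined, tilted by $e^{\langle a,Y_t\rangle-\Lambda_t(a)}$. By Lemma 1, it remains to show that (6) is $\lesssim\gamma$.

*The estimate.* The tilt shifts $g$ by $G_t^{1/2}a$. Expressed in terms of a new standard Gaussian vector, $R_w$ becomes
$$(e^z-1-z)+(e^z-1)I_w+e^zR_w,\qquad z=\langle a,w\rangle.\tag{7}$$
Along the path, $z$ runs from $0$ to $y$. Hence the first term contributes
$$-\int(e^y-1-y-y^2/2)\,d\nu_0=\partial_t\Lambda_t(a)$$
to $\langle a,U_t\rangle$, and it cancels in (6).

Fix $j$ and $s$, and put $w=w_{j,s}$ and $\Gamma(x,x')=\mathbb EI_{w(x)}I_{w(x')}$. The operator with kernel $\Gamma$ on $L_2(\nu_0)$ has norm at most $b\|G_t^{-1}S\|\le C/t$. Moreover,
$$|z|\le C,\qquad\|z\|_4\lesssim\sqrt\gamma,\qquad\Gamma(x,x)\le\omega:=\frac C{1+t2^j}.$$
The last inequality holds because $w(x)$ lies in the range of $\sum_{i\ge j}P_i$.

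For the second term of (7), we obtain
$$\mathbb E\Big(\int y_j(e^z-1)I_w\,d\nu_0\Big)^2\le\frac Ct\|y_j\|_4^2\|z\|_4^2\lesssim\frac{\gamma^2}t.$$

For the third term, we use $\mathbb ER_{w(x)}R_{w(x')}=\sum_{k\ge2}\Gamma(x,x')^k/k!$. The operator with kernel $\Gamma(x,x')^k$ has norm at most $C\omega^{k-1}/t$. To see this, write $\Gamma(x,x')^{k-1}=\sum_l\chi_l(x)\chi_l(x')$, where $\sum_l\chi_l^2\le\omega^{k-1}$, and apply the bound for $\Gamma$ to the products of a test function with each $\chi_l$. Since $\|y_j\|_2^2\le C2^j\gamma^2$,
$$\mathbb E\Big(\int y_je^zR_w\,d\nu_0\Big)^2\le\frac{C\gamma^2\,2^j}{t(1+t2^j)}.$$

The square roots of these two bounds have integrals over $0<t<1$ that are $\lesssim\gamma$ and at most $C(j+1)\gamma$, respectively. Integrating over $s$ and summing over $j\le\log_2n$ finishes the proof. ∎

## 5 Proof of the Characterization

By Corollary 1, it suffices to prove that (E) implies (B) and (C), and that (C) implies (A).

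### 5.1 Localization

The use of part of the data to localize the parameter follows [15]. Put $\tau=1/(4K+5)$.

**Lemma 4.** *For $\mu\in\mathcal M$, each of $\mathcal P(H,n\mu/4)$ and $\mathcal W(H,n\mu/4)$ yields a subfamily of uniform diameter at most $n^{-\tau}$ that misses the true parameter with probability at most $Cn^{-1/2}$.*

*Proof.* Use the partition of Definition 1 with $\delta=n^{-1/(4K+4)}$. On each of its at most $\delta^{-K}$ cells, the $\mu$-average of $h$, respectively $\sqrt h$, has an unbiased estimator with variance at most $C/(n\delta^K)$. Keep the parameters whose averages are all within $\delta$ of these estimates. They form a family of diameter at most $C\delta$. Chebyshev's inequality bounds the failure probability by $C/(n\delta^{2K+2})$. ∎

**Lemma 5.** *Under the hypotheses of Theorem 6, a randomized rule based on $\mathcal P(H,2\nu)$ returns a subfamily $H'$ that misses the true parameter with probability at most $n^{-c}$ and always satisfies*
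$$\rho(\mathcal P(H',\nu),\mathcal W(H',\nu))\le n^{-c},\qquad\operatorname{diam}^2_{L_2(\nu)}H'\le n^{1/2-c}.$$

*Proof.* Apply Theorem 6 to half of the observation, and keep the parameters that satisfy (3). Use the expansion
$$h_*\big(e^{\langle a,\varphi\rangle}-1\big)=\sum_{k\ge1}\Big\langle\frac{2b\,a^{\otimes k}}{\sqrt{k!}},\ \frac{h_*\varphi^{\otimes k}}{2b\sqrt{k!}}\Big\rangle,$$
and project onto the span of the finitely many coefficient vectors. With a new finite-dimensional $\varphi$, still satisfying $|\varphi|\le1$, each retained parameter has the form
$$h=h_*+\langle a_h,\varphi\rangle+e_h,\qquad|a_h|,\ \|e_h\|_{L_2(\nu)}\le\gamma=n^{-c}.$$

Define $S$ and $P_j$ from this $\varphi$. Let $\Pi$ be the other half of the observation, and put $N_h=\int\varphi\,d(\Pi-h\nu)$. Let $H'$ consist of the retained $h$ such that, for all $j\ge1$,
$$\nu\big\{x:\ |\langle N_h,w_j(x)\rangle|>3\log n\big\}\le1,\qquad w_j(x)=2^{j/2}S^{-1}P_j\varphi(x).$$
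The inverse is taken on the range of $P_j$.

We have $|w_j|\le1$ and $\langle w_j,Sw_j\rangle\le1$. For the true $h$, the Poisson exponential formula therefore gives $\mathbb Ee^{\pm\langle N_h,w_j(x)\rangle}\le e^b$. The displayed set has expected measure at most $Cn^{-2}$. Hence the true parameter lies in $H'$ with the required probability.

Let $h,h_0\in H'$ and $a=a_h-a_{h_0}$. Then
$$\langle N_{h_0}-N_h,w_j(x)\rangle=2^{j/2}\langle P_ja,\varphi(x)\rangle+\int\langle w_j(x),\varphi\rangle(e_h-e_{h_0})\,d\nu,$$
and the last integral has absolute value at most $2\gamma$. Thus $|\langle P_ja,\varphi\rangle|\lesssim2^{-j/2}$ outside a set of $\nu$-measure at most $2$. It follows that
$$\int\langle P_ja,\varphi\rangle^4d\nu\lesssim2^{-j}\cdot2^{j+1}|a|^2+2|a|^4\lesssim\gamma^2.$$
For $j=0$ the integral is at most $2|a|^4$.

Theorem 7 now gives the first assertion. The second follows from $\|g\|_{L_2(\nu)}^2\le\sqrt n\,\|g\|_{L_4(\nu)}^2$, applied to $g=\langle a,\varphi\rangle$. ∎

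### 5.2 Linear Statistics and Gaussian Approximation

Assume (E).

*Proof of (B).* Regularity provides a finite $n^{-2}$-net of $F$ in the uniform norm. By (1), it suffices to treat this net. Let $H$ be its family of normalized densities.

Up to probability $e^{-cn}$, a sample of size $n$ simulates $\mathcal P(H,n\mu/2)$. Apply Lemma 4 to one half of this process and Theorem 6 to the other. The span of $\log h_*$ and the coordinates of $\varphi$ satisfies (B).

*Proof of (C).* First let $H$ have uniform diameter at most $n^{-\tau}$. By Lemmas 5 and 1, replacing one third of a Poisson observation by white noise costs at most $n^{-c}$. Repeat this on the remaining Poisson part. After $O(\log n)$ steps, its base measure has mass at most one, and by (1) it can be replaced at cost $Cn^{-\tau}$. Therefore
$$\rho(\mathcal P(H,u\mu),\mathcal W(H,u\mu))\le n^{-c}\qquad(u\le n).$$

For general $H$, split $\mathcal P(H,n\mu)$ into halves. Use Lemma 4 on the first half to localize, and replace the second half by white noise. Then use this white noise to localize, and replace the first half. Lemma 1 gives
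$$\rho(\mathcal P(H,n\mu),\mathcal W(H,n\mu))\le n^{-c}.\tag{8}$$

Finally, let $H$ consist of densities $p_f$, and put $n_0=\lfloor n-\sqrt n\log n\rfloor$. Up to probability $C/n$, both $\mathcal S_n(\mu)$ and $\mathcal P(H,n\mu)$ consist of $n_0$ independent points followed by at most $3\sqrt n\log n$ further points. The number of further points has a law that does not depend on the parameter.

Up to probability $e^{-cn}$, the first $n_0$ points simulate $\mathcal P(H,n\mu/2)$. By Lemma 4, and Lemma 5 with $\nu=n\mu/8$, they localize the density to a family of squared $L_2(\mu)$-diameter at most $n^{-1/2-c}$. On this family, (1) shows that the law of the further points is within $n^{-c}$ of a fixed law.

By Lemma 1, both experiments are within $n^{-c}$ of the sample of size $n_0$. Together with (8), this proves (C), since the bounds do not depend on $H$. ∎

### 5.3 The Converse

Assume (C). A sample of size $m$ can always be described by $O(m\log m)$ bits, so the same now holds for white noise. We use Theorem 5 to improve this to a sublinear bound.

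Take the partition of Definition 1 with $\delta=m^{-2}$. Replacing each density by its cell averages changes the law of a sample of size $m$ by $O(1/m)$, and makes the cell labels sufficient. By (C) and Lemma 1, there is $0<\eta<1$ such that
$$\mathrm{bits}_{\beta^8}(\mathcal W_m(\mu))\le R:=Cm\log m,\qquad\beta=m^{-\eta/8}.$$

Given $n$, take the least $m$ with $m\beta^{-3}\ge n$, and put $L=\lceil R/\beta^2\rceil$. Then $L\lesssim n\beta$. Split $\mathcal W_n$ as $\mathcal W_m\otimes\mathcal W_{n-m}$. Fix a prior, and let $q_t$ be the member of the list nearest to the posterior given the first factor.

For each $t$, choose a space $V_t$ of dimension at most $L$ that minimizes
$$q_t\big\{f:\operatorname{dist}_{L_2(m\mu)}(2\sqrt{p_f},V_t)>\beta^2\big\}.$$
By Theorem 5, this minimum has mean at most $2\beta+\beta^8$. A distance of $\beta^2$ in $L_2(m\mu)$ is at most $\sqrt\beta$ in $L_2((n-m)\mu)$.

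In the second factor, replace the prior by $q_t$ and every drift by its projection onto $V_t$. On average, this changes the joint law of parameter and observation by $O(\sqrt\beta)$.

The modified posterior depends only on the $V_t$-component $y$ of the observation. Its log-likelihoods are $C\sqrt n$-Lipschitz in $y$, and $\Pr\{|y|>n\}\le C/n$. An $n^{-2}$-net of the ball of radius $n$ in $V_t$ therefore describes it, with mean error $O(1/n)$, using $O(L\log n)$ bits. Recording $t$ as well and applying Lemma 1, we get
$$\mathrm{bits}_{C\sqrt\beta}(\mathcal W_n(\mu))\le R+CL\log n\lesssim n\beta .$$
A second use of (C) transfers this bound to the sample. This proves (A) and completes the proof of Theorem 1. ∎

## 6 Applications

In this section $F=\{e^g:g\in G\}$. Suppose that $\theta>1/2$ and that, for all $k$ and all $\mu\in\mathcal M$,
$$G\text{ lies within }Ck^{-\theta}\text{ of a subspace of }L_2(\mu)\text{ of dimension at most }k.\tag{9}$$
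Then (B) holds with a space that does not depend on the data: take $k$ of order $n^{1-c}$ and add the constants. The first two applications use (9). The third shows that it is not necessary.

### 6.1 Smooth Functions

**Corollary 2.** *Let $G$ be a ball in $C^s([0,1]^d)$ or in the periodic Sobolev space $W^{s,2}$, with $s>d/2$, and let $\lambda$ be Lebesgue measure. Then (A), (B) and (C) hold.*

*Proof.* Both classes are bounded in a Hölder space, so $F$ is regular. For $C^s$, piecewise polynomials give (9) with $\theta=s/d$.

For $W^{s,2}$, order the trigonometric system $(e_j)$ by frequency. The Fourier tail after $k$ terms is $\langle a,\varphi\rangle$, where $|a|\le C$, $\varphi=(j^{-s/d}e_j)_{j>k}$ and $|\varphi|^2\le Ck^{1-2s/d}$. The $(k+1)$-st eigenvalue of $\int\varphi\otimes\varphi\,d\mu$ is therefore at most $Ck^{-2s/d}$. Projecting $a$ onto the first $k$ eigenvectors gives (9). ∎

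This is the multivariate threshold anticipated in [16].

### 6.2 Convex Classes with Polynomial Fat-Shattering Dimension

Recall that $\mathrm{fat}_\varepsilon(G)$ is the largest size of a set on which $G$ realizes every sign pattern, with margin $\varepsilon$, around fixed levels. The estimates of [13] change their form at exponent $2$. For the properties in Theorem 1, the critical exponent is $1$.

**Theorem 8.** *Let $G$ be a convex class, bounded by one, for which $F$ is regular. If $\mathrm{fat}_\varepsilon(G)\le C\varepsilon^{-p}$ with $p<1$, then (A), (B) and (C) hold. For $p=1$ they can all fail.*

*Proof.* Fix $p<p'<1$. By [13, Theorem 3], the logarithm of the $L_2(\mu)$ packing number of $G$ at scale $\varepsilon$ is at most $C\varepsilon^{-p'}$ for every empirical measure. By the law of large numbers, the same holds for every $\mu$.

We use a standard volume comparison (see, for example, [12]). Suppose no space of dimension at most $k$ approximates $G$ within $\delta$. Choose $g_0,\dots,g_k\in G$, each at distance greater than $\delta$ from the span of its predecessors. Their simplex lies in $G$ and has volume at least $\delta^k/k!$. It is covered by $e^{Ck}$ balls of radius $k^{-1/p'}$, so its volume is at most $(Ck^{-1/p'-1/2})^k$. Hence $\delta\le Ck^{1/2-1/p'}$, which is (9).

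For the counterexample, let $G$ be the symmetric convex hull of the functions $g_j=j^{-1/2}\cos(2\pi jx)$ on $[0,1]$. It is bounded in $C^{1/2}$. The functions $\pm g_j$ have uniform covering numbers $O(\varepsilon^{-2})$. The convex hull theorem ([2], [19, Theorem 2.6.9]) then bounds the $L_2(\mu)$ entropy of $G$ by $C/\varepsilon$, for every $\mu$. By [13, Theorem 4], $\mathrm{fat}_\varepsilon(G)\le C/\varepsilon$.

Suppose (B) holds, and take $\mu=\lambda$. For $n<j\le2n$, the density $p_j\propto e^{g_j}$ satisfies $\int p_j^{-1}d\lambda\le1+C/n$. By Cauchy–Schwarz, an event of probability at most $n^{-c}$ under $p_j^{\otimes n}$ has probability at most $Cn^{-c/2}$ under the uniform density.

Hence some output $V$, enlarged by the constants, is within $n^{-1/2-c}$ of at least half of these $g_j$. They are orthogonal and have norms at least $1/(2\sqrt n)$. This forces dimension at least $n/4$, a contradiction. ∎

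### 6.3 A Class That Needs Data-Dependent Statistics

Fix $0<\alpha<1/2$. The Hardy–Littlewood function
$$g(x)=\sum_{k\ge1}k^{-1/2-\alpha}\cos(2\pi kx+k\log k)$$
belongs to $C^\alpha$ on the circle [21, Chapter V.4]. Let $G$ consist of its translates $g_t$.

**Corollary 3.** *This class satisfies (A), (B) and (C), although it violates (9).*

*Proof.* Parseval's identity gives $\operatorname{Var}_\lambda(g_t-g_{t'})\ge c|t-t'|^{2\alpha}$, with distance measured on the circle. For $\mu\in\mathcal M$, the corresponding densities are therefore at Hellinger distance at least $c|t-t'|^\alpha$.

Use maximum likelihood on a grid of mesh $n^{-2/\alpha}$. By (1), we may assume that the true parameter is a grid point. Markov's inequality for square roots of likelihood ratios, and a union bound, give $|\hat t-t|^\alpha\le C\sqrt{\log n/n}$ with probability $1-O(1/n)$.

Take $\lceil\sqrt n\rceil$ equally spaced translates in the resulting interval. One of them is uniformly within $Cn^{-1/2-\alpha/2}\sqrt{\log n}$ of $g_t$. Their span, together with the constants, satisfies (B).

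On the other hand, for uniformly distributed $t$, the covariance operator of $g_t$ in $L_2(\lambda)$ has eigenvalues of order $j^{-1-2\alpha}$. Every fixed $k$-dimensional space thus has mean squared error at least $ck^{-2\alpha}$, so (9) fails. ∎
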